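\documentclass[twoside,reqno,10pt]{amsart}
\usepackage[left=3.1cm,right=3.1cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\hnu}{\hat{\nu}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\hv}{\hat{v}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\bdy}{\partial}
\newcommand{\lb}{\langle}
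\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}

\title[Observed excitation and viscosity identification]{Observed Excitation and Sharp Error Rates for Viscosity Identification in the 2D periodic Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the identification of the viscosity of a two-dimensional periodic flow, bounded in $H^2$, from exact observations of the modes $|k|\leq N$ over a time window of length $\tau$. The initial state is unknown, and one minimizes the observational loss of a nudging filter with gain $\mu$ whose initial error is bounded in $H^1$. Martinez, Strikwerda and Wan showed that critical points at which a work functional exceeds a threshold have error $O(N^{-1}\tau^{-1/2})$, for fixed $\mu$. We replace their threshold by one of lower order in $N$, imposed on a linear filter of the data. Above this threshold, and for all sufficiently large $\mu$ and $N$, the loss has exactly one critical point in the admissible interval, and the projected Gauss--Newton iteration converges to it from every admissible guess. For every nonzero time-independent force, the threshold is exceeded for all large $N$ and all $\tau\geq1$, and the error is $O(N^{-4}\tau^{-1})$ for fixed $\mu$. If the flow is also bounded in $H^5$, the error is $O(\tau^{-1}(N^{-4}+\min\{\mu,N^2\}^2N^{-6}))$, with no upper restriction on $\mu$. For a Kolmogorov flow and the worst initialization of the filter, this bound is attained simultaneously in $N$, $\mu$ and $\tau$.
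\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sect:intro}

The parameters of a fluid model are often calibrated against a single record of the large scales of the flow. Such a record omits the small scales of the initial state, so that the state and the parameters are unknown at the same time. One way to proceed is to leave the state to a data assimilation filter and to optimize over the parameters alone. This raises three questions. Does the resulting loss have spurious critical points? Can its minimizer be computed from an arbitrary first guess? How far does the incorrect initial state move the minimizer away from the truth?

We study these questions in the setting of Martinez, Strikwerda and Wan \cite{MSW}. The reference flow is a mean-free solution of the Navier--Stokes equations on $\TT^2=[0,2\pi]^2$,
\begin{align}\label{eq:nse}
\bdy_tu+\nu Au+B(u,u)=f,
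\end{align}
where $A$ is the Stokes operator and $B$ is the projected advection term. The force $f$ is known, while $\nu$ is only known to lie in an interval $[\unu,(1+\rho)\unu]$, where $\rho>0$ need not be small. We choose the unit of time so that $\unu=1$, and write
\[
\sA=[1,1+\rho].
\]
The general case is recovered by dividing velocities, viscosities and the gain $\mu$ below by $\unu$, dividing $f$ by $\unu^2$, and multiplying times by $\unu$.

The data are $\{P_Nu(t)\}_{0\leq t\leq\tau}$, where $P_N$ is the projection onto the wavenumbers $|k|\leq N$; we let $Q_N=I-P_N$. For a trial viscosity $\hnu\in\sA$, the nudging filter of Azouani, Olson and Titi \cite{AOT} is
\begin{align}\label{eq:nudge}
\bdy_tv+\hnu Av+B(v,v)=f-\mu P_N(v-u),\qquad v(0)=P_Nu(0)+Q_Nv_0.
\end{align}
The guess $v_0$ does not depend on $\hnu$, and $\eta_0$ denotes an upper bound for $\|\nabla(v(0)-u(0))\|_{L^2}$. The observational loss and its observability Gramian are
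\begin{align}\label{def:JG}
\sfJ(\hnu)=\frac12\int_0^\tau\|P_N(v-u)\|_{L^2}^2\,dt,\qquad
\sfG(\hnu)=\int_0^\tau\|P_N\bdy_{\hnu}v\|_{L^2}^2\,dt.
\end{align}
By a \emph{critical point} we mean an element of
\begin{align}\label{def:C}
\sC_\tau=\{\hnu\in\sA:\ \sfJ'(\hnu)(\nu'-\hnu)\geq0\ \text{for all}\ \nu'\in\sA\}.
\end{align}
This set contains all zeros of $\sfJ'$ and all local minimizers of $\sfJ$ in $\sA$. With $\Pi_\sA$ denoting the nearest-point projection onto $\sA$, the projected Gauss--Newton iteration is
\begin{align}\label{def:GN}
\hnu_{n+1}=\Pi_{\sA}\left(\hnu_n-\frac{\sfJ'(\hnu_n)}{\sfG(\hnu_n)}\right).
\end{align}

The analysis in \cite{MSW} is based on the work functional $\sfW(\hnu)=-\int_0^\tau(Av,\bdy_{\hnu}v)\,dt$. Its main result, \cite[Theorem 3.11]{MSW}, is a dichotomy that holds for $\mu_*\leq\mu\leq N^2/4$ and $\tau\geq2/\mu$. It involves a threshold $\omega_*$ which is a large multiple of $U_2^2/\mu$, where $U_2=\sup_t\|Au(t)\|_{L^2}$. At each $\hnu\in\sC_\tau$, either $\sfW\geq\omega_*\tau$ and
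\begin{align}\label{est:MSW}
(\hnu-\nu)^2\sfW=O\left(\frac{\eta_0^2}{N^2}\right),\qquad \sfJ=O\left(\frac{\eta_0^2}{N^2\mu}\right),
\end{align}
or $\int_0^\tau\|\bdy_{\hnu}v\|_{L^2}^2\,dt=O(\omega_*\tau/\mu)$. The first alternative gives $|\hnu-\nu|=O(\mu^{1/2}N^{-1}\tau^{-1/2})$. The theorem does not decide which alternative occurs, how many critical points there are, or whether \eqref{def:GN} converges.

\subsection{Main Results}
We measure excitation directly on the data. Let $Y$ solve the finite-dimensional linear system
\begin{align}\label{def:Y}
\bdy_tY+AY+\mu Y=\mu AP_Nu,\qquad Y(0)=0.
\end{align}
We define the \emph{observed excitation} $\sfX$, and the size $\sfH$ of what is hidden from the observer, by
\begin{align}\label{def:XH}
\sfX=\int_0^\tau\|Y\|_{L^2}^2\,dt,\qquad
\sfH^2=\int_0^\tau\|Q_Nu\|_{L^2}^2\,dt+\frac{\eta_0^2}{N^4}\leq\frac{U_2^2\tau+\eta_0^2}{N^4}.
\end{align}
As in \cite{MSW}, we assume $U_2<\infty$. Set
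\begin{align}\label{def:KM}
K=\min\{\mu^{1/2},N\},\qquad M=1+\sup_{t\geq0}\|u(t)\|_{L^\infty}+U_2^{1/2}+\eta_0.
\end{align}
Our detectability and excitation conditions are, respectively,
\begin{align}
K&\geq C_0M,\label{cond:det}\\
\sfX&>C_0^2M^2K^2\sfH^2,\label{cond:exc}
\end{align}
where $C_0$ depends only on $\rho$. There is no upper bound on $\mu$ and no lower bound on $\tau$ in \eqref{cond:det}. Assuming \eqref{cond:det}, we prove the following; precise statements are in Theorem \ref{thm:main}, Corollary \ref{cor:main} and Theorem \ref{thm:sharp}.

\smallskip
(1) \emph{Uniqueness and global convergence.} If \eqref{cond:exc} holds, then $\sC_\tau$ is a single point $\hnu_*$, and \eqref{def:GN} converges geometrically to $\hnu_*$ from every $\hnu_0\in\sA$. If \eqref{cond:exc} fails, then $\int_0^\tau\|\bdy_{\hnu}v\|_{L^2}^2\,dt=O(\sfH^2)$ on all of $\sA$.

(2) \emph{The threshold is met.} Condition \eqref{cond:exc} holds for all large $N$ unless $u$ vanishes identically on $[0,\tau]$. If $f\neq0$ is time-independent, then it holds for $N\geq N_0$, where $N_0$ is independent of $\mu$ and of $\tau\geq1$. The force is not required to be small.

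(3) \emph{Error rates.} For such a force, $N\geq N_0$ and $\tau\geq1$, one has
\begin{align}\label{est:intro}
|\hnu_*-\nu|=O\left(\frac{\eta_0\min\{\mu,N^2\}}{N^4\tau}\right),\qquad
\sfJ(\hnu_*)=O\left(\frac{\eta_0^2}{N^2(\mu+N^2)^2}\right).
\end{align}
For fixed $\mu$, the viscosity error thus improves from $N^{-1}\tau^{-1/2}$ to $N^{-4}\tau^{-1}$, and the loss from $N^{-2}$ to $N^{-6}$. If $u$ is also bounded in $H^5$, then
\begin{align}\label{est:intro:smooth}
|\hnu_*-\nu|=O\left(\frac{\eta_0}{\tau}\left(\frac1{N^4}+\frac{\min\{\mu,N^2\}^2}{N^6}\right)\right).
\end{align}

(4) \emph{Sharpness.} Let $u$ be a Kolmogorov flow of wavenumber one, with $\nu$ in the interior of $\sA$, and fix $\eta_0>0$. Then \eqref{est:intro:smooth} and the bound on $\sfJ$ in \eqref{est:intro} are each attained, up to constants, by a suitable $v_0$, for all large $\mu$ and $N$ and all $\tau\geq1$. In particular, the worst-case error is of order $N^{-4}\tau^{-1}$ for $\mu\leq N$, but only of order $N^{-2}\tau^{-1}$ for $\mu\geq N^2$.

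\smallskip
A change of threshold is needed for (2). We show in Proposition \ref{prop:W} that, under the hypotheses of \cite{MSW} and with the value of $\omega_*$ given there, the inequality $\sfW\geq\omega_*\tau$ forces $N^2\omega_*\tau\leq5\eta_0^2$.

The proofs rest on two observations. First, up to a small remainder, the secants and tangents of the curve $\hnu\mapsto P_Nv$ are related by an explicit operator which is positive on $L^2$ in space and time, however large $\rho$ is. This gives (1), and reduces the error estimate to a bound on the single number $\sfJ'(\nu)$. Second, the initial error is confined to high wavenumbers and, to leading order, to times of order $N^{-2}$. In $\sfJ'(\nu)$ it is paired with a smooth function, which we exploit by duality.

\subsection{Data Assimilation, Control Theory, and Inverse Problems}

\subsubsection{Data assimilation}
Carlson, Hudson and Larios \cite{CHL} proposed to recover the viscosity by updating it along a run of \eqref{eq:nudge}, and Martinez \cite{Martinez} proved convergence under a non-degeneracy condition. Such updates were interpreted as Newton and Gauss--Newton steps in \cite{MMW,NWC}. These algorithms consume new data at each step, whereas here the window is fixed. For finite-dimensional systems in which the parameters act only on the observed components, Newey and Whitehead \cite{NW} recently justified a large-$\mu$ approximation of the sensitivity and proved an approximate Polyak--{\L}ojasiewicz inequality for a terminal-time loss. Lemma \ref{lem:rep} plays the role of their approximation, but the viscosity also acts on the unobserved modes, and $\hnu A$ need not be small compared to $\mu$ on the observed ones. That coupling a model to data can remove local minima of a loss has long been seen numerically; see, for instance, \cite{ACFK}.

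\subsubsection{Control theory}
Imposing excitation on a filtered signal such as $Y$ is standard for linear adaptive observers \cite{Kreisselmeier}. Uniqueness of critical points and positive realness are also classical themes in linear system identification \cite{AS,Ljung}. Lemma \ref{lem:passive} is a positive realness statement for the transfer functions $(s+b|k|^2+\mu)/(s+a|k|^2+\mu)$, and we borrow this idea from that literature. Our task is to show that the positivity survives the nonlinear coupling to infinitely many unobserved modes, uniformly in $N$, $\mu$ and $\tau$.

\subsubsection{Inverse problems}
Biswas and Hudson \cite{BH} formulated viscosity recovery as the minimization of a nudging-based loss. For trajectories observed over all $t\in\mathbb{R}$, they gave conditions for uniqueness, for stability, and for the convergence of an algorithm. Rebholz, Reyes and Whitehead \cite{RRW} treat steady flows by a modified Newton method. In both settings there is no initial error, and the loss vanishes at $\nu$. Ahmad, Biswas and Hoffman \cite{ABH} study a time-delayed loss for the Lorenz system under non-degeneracy assumptions. For the loss \eqref{def:JG}, the best previous result that we know of is \eqref{est:MSW}. The formulation as a dichotomy and the use of Kolmogorov flows to test sharpness are taken from \cite{MSW}. Our duality argument is of the kind used for parabolic problems with rough initial data in finite element analysis \cite{Thomee}.

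\section{Mathematical Preliminaries}\label{sect:prelim}

Let $H$ be the space of mean-free, divergence-free vector fields in $L^2(\TT^2)$, and let $\mathbb{P}$ be the orthogonal projection onto $H$. Then $A=-\Delta$ on $H$ and $B(z_1,z_2)=\mathbb{P}(z_1\cdot\nabla z_2)$. We let $V=D(A^{1/2})$ and $\fb(z_1,z_2,z_3)=(B(z_1,z_2),z_3)$, and we write
\[
|z|=\|z\|_{L^2},\qquad |z|_p=\|z\|_{L^p},\qquad \|z\|_s=|A^{s/2}z|,\qquad \|z\|=\|z\|_1.
\]
For functions of $t\in[0,\tau]$, we denote the inner product of $L^2(0,\tau;H)$ by $\lb\cdot,\cdot\rb$, and set
\[
[z]_p=\|z\|_{L^p(0,\tau;H)},\qquad [z]=[z]_2,\qquad \{z\}_s=\sup_{0\leq t\leq\tau}\|z(t)\|_s.
\]
We abbreviate $P=P_N$, $Q=Q_N$ and $U_s=\sup_{t\geq0}\|u(t)\|_s$. Elements of $\sA$ are denoted by $a,b$.

Throughout, $f\in L^\infty(0,\infty;H)$, $\nu\in\sA$, $v_0\in V$, and $u$ is a strong solution of \eqref{eq:nse} with $U_2<\infty$. The initial error $w_0=v(0)-u(0)$ satisfies $Pw_0=0$ and $\|w_0\|\leq\eta_0$, so that $|w_0|\leq\eta_0/N$. Except in Proposition \ref{prop:W}, we assume \eqref{cond:det}, with $C_0\geq8$.

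The letters $C,c$ denote positive constants that depend only on $\rho$. The constant $C_0$ is enlarged finitely many times in terms of them, and they do not depend on $C_0$ until it has been fixed in Theorem \ref{thm:main}. Unless stated otherwise, the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\rho$ and $M$; note that $\eta_0\leq M$ and $U_2\leq M^2$. Lastly, we set $\beta=MK/\mu$ and $\Lambda=\mu+N^2$, and record that
\begin{align}\label{eq:beta}
\beta\leq\frac MK\leq\frac1{C_0},\qquad \frac{\mu}{\Lambda}\leq\frac{K^2}{N^2}\leq\frac{2\mu}{\Lambda}.
\end{align}

\subsection{Well-posedness}
Let
\[
L_a=aA+\mu P,\qquad DB(\phi)z=B(\phi,z)+B(z,\phi)=DB(z)\phi.
\]
The following is due to \cite{AOT,CL}; for this form, see \cite[Theorems 2.2 and 2.3]{MSW}.

\begin{Thm}\label{thm:wp}
For all $a,\mu,N,\tau>0$, the system \eqref{eq:nudge} with $\hnu=a$ has a unique solution $v_a$ in $C([0,\tau];V)\cap L^2(0,\tau;D(A))\cap H^1(0,\tau;H)$. The sensitivity $\hv_a=\bdy_av_a$ is the unique solution, in the same class, of
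\begin{align}\label{eq:sens}
\bdy_t\hv_a+L_a\hv_a+DB(v_a)\hv_a=-Av_a,\qquad \hv_a(0)=0.
\end{align}
\end{Thm}

We will write such equations in integral form, by means of
\[
(R_ag)(t)=\int_0^te^{-(t-t')L_a}g(t')\,dt',\qquad (R_a^*g)(t)=\int_t^\tau e^{-(t'-t)L_a}g(t')\,dt'.
\]
The operators $R_a$, $a\in\sA$, commute with each other and with $A$, $P$ and $Q$.

\subsection{Inequalities}
We use the standard identities \cite{CF}
\begin{align}\label{eq:identities}
\fb(z_1,z_2,z_3)=-\fb(z_1,z_3,z_2),\qquad \fb(z,z,Az)=0,\qquad (DB(\phi)z,Az)=-\fb(z,z,A\phi),
\end{align}
and the Ladyzhenskaya, Agmon and Sobolev inequalities
\begin{align}\label{est:interp}
|z|_4^2\leq c_L|z|\|z\|,\qquad |z|_\infty^2\leq C|z||Az|,\qquad |z|_4\leq C\|z\|_{1/2}.
\end{align}
We have $DB(\phi)z=\mathbb{P}\nabla\cdot(\phi\otimes z+z\otimes\phi)$, and the adjoint is $DB(\phi)^*\psi=-\mathbb{P}((\nabla\psi+\nabla\psi^T)\phi)$. Hence
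\begin{align}\label{est:DB}
|(DB(\phi)z,\psi)|\leq2\int_{\TT^2}|\phi(x)||z(x)||\nabla\psi(x)|\,dx.
\end{align}
For $s>1$ and $0\leq r\leq s$, multiplication by an $H^s$ function is bounded on $H^r$. For the finitely many such pairs $(r,s)$ that we need, it follows that
\begin{align}\label{est:product}
\|DB(\phi)z\|_{r-1}\leq C\|\phi\|_s\|z\|_r,\qquad \|DB(\phi)^*\psi\|_r\leq C\|\phi\|_s\|\psi\|_{r+1}.
\end{align}
Since $L_a\geq A$ and $L_a\geq K^2$, we also have
\begin{align}\label{est:coercive}
|(DB(u)z,z)|=|\fb(z,z,u)|\leq M|z|\|z\|\leq\frac MK(L_az,z).
\end{align}

The filter is initialized in $V$ only, and so it need not be bounded. We therefore measure advecting fields in the norm
\[
\cN(\phi)=\sup_{0\leq t\leq\tau}\inf\left\{|\phi_1|_\infty+K^{1/2}|\phi_2|_4:\ \phi(t)=\phi_1+\phi_2\right\}.
\]

\begin{Lem}\label{lem:R}
Let $a\in\sA$, $0\leq\gamma\leq3/2$, $s\in\mathbb{R}$ and $1\leq p\leq\infty$. Then
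\begin{align}\label{est:smoothing}
\{R_ag\}_{s+\gamma}+\{R_a^*g\}_{s+\gamma}\leq CK^{\gamma-2}\{g\}_s,
\end{align}
and
\begin{align}\label{est:coupling}
K[R_aDB(\phi)z]_p+\frac{\mu}{K}[PR_aDB(\phi)z]_p+N^{1/2}[QR_aDB(\phi)z]_p\leq C\cN(\phi)[z]_p.
\end{align}
In particular, if $\cN(\phi)\leq CM$, $C_0$ is large, and $z\in L^p(0,\tau;H)$ satisfies $z=g-R_aDB(\phi)z$, then
\begin{align}\label{est:absorb}
[z]_p\leq2[g]_p,\qquad [Pz-Pg]_p\leq C\beta[g]_p.
\end{align}
\end{Lem}

\begin{proof}
Let $E$ be one of $I$, $P$, $Q$, and let $\lambda$ be $K^2$, $\mu$, $N^2$, respectively. On the range of $E$ we have $L_a\geq A$ and $L_a\geq\lambda$, so the operator norm of $A^{\gamma/2}e^{-tL_a}E$ on $H$ is at most $Ct^{-\gamma/2}e^{-\lambda t/2}$. For $E=P$ it is also at most $N^\gamma e^{-\mu t}$. Its integral over $t>0$ is therefore at most $CK^{\gamma-2}$, $CK^\gamma/\mu$, $CN^{\gamma-2}$, respectively. The first of these bounds gives \eqref{est:smoothing}.

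By \eqref{est:DB} and \eqref{est:interp},
\[
|(DB(\phi)z,\psi)|\leq C\cN(\phi)|z|\left(\|\psi\|_1+K^{-1/2}\|\psi\|_{3/2}\right).
\]
Take $\psi=e^{-tL_a}E\xi$ with $|\xi|=1$. We find that $|ER_aDB(\phi)z|$ is bounded by the convolution in time of $\cN(\phi)|z|$ with a kernel whose integral is at most $C/K$, $CK/\mu$, $CN^{-1/2}$, respectively. Young's convolution inequality gives \eqref{est:coupling}, and \eqref{est:absorb} follows from \eqref{est:coupling} and \eqref{cond:det}.
\end{proof}

\section{Model Error Analysis}\label{sect:error}

For $a,b\in\sA$, define the state error and the divided differences
\[
w_a=v_a-u,\qquad d_{ab}=\frac{v_a-v_b}{a-b}\quad(a\neq b),\qquad d_{aa}=\hv_a.
\]
Since $B(z_1,z_1)-B(z_2,z_2)=DB(\frac12(z_1+z_2))(z_1-z_2)$, they satisfy
\begin{align}
\bdy_tw_a+L_aw_a+DB(u+\tfrac12w_a)w_a&=-(a-\nu)Au,&w_a(0)&=w_0,\label{eq:w}\\
\bdy_td_{ab}+L_ad_{ab}+DB(\tfrac12(v_a+v_b))d_{ab}&=-Au-Aw_b,&d_{ab}(0)&=0.\label{eq:d}
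\end{align}
For $a=b$, \eqref{eq:d} is \eqref{eq:sens}. Lemmas \ref{lem:w:apriori} and \ref{lem:d:apriori} in the appendix show that
\begin{align}\label{est:N}
\cN(u)+\cN(w_a)+\cN(v_a)+\cN(d_{ab})\leq CM,
\end{align}
so that \eqref{est:absorb} applies to all of these fields. We denote the free evolution of the initial error by $h_a(t)=e^{-atA}w_0$. It satisfies
\begin{align}\label{est:h}
Ph_a=0,\qquad [h_a]_p\leq\eta_0N^{-1-2/p}.
\end{align}

\subsection{Model Error: Resolvent Representation}
On $L^2(0,\tau;H)$, consider the commuting operators
\[
T_a=AR_a,\qquad S_{ab}=I+(b-a)T_a.
\]

\begin{Lem}\label{lem:passive}
For $a,b,b'\in\sA$, one has $T_a=S_{ab}T_b$ and $S_{ab}S_{bb'}=S_{ab'}$. Moreover,
\begin{align}\label{est:TS}
[T_ag]\leq[g],\qquad (1+\rho)^{-1}[g]\leq[S_{ab}g]\leq(1+\rho)[g],
\end{align}
and, for $g\neq0$, the quotient $\lb S_{ba}g,g\rb/[g]^2$ lies between $1$ and $a/b$.
\end{Lem}

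\begin{proof}
The resolvent identity $R_a-R_b=(b-a)R_aAR_b$ gives $T_a=S_{ab}T_b$. Consequently $S_{ab}S_{bb'}=S_{ab}+(b'-b)T_a=S_{ab'}$. Next, if $z=R_ag$, then
\[
\lb g,T_ag\rb=\lb\bdy_tz+L_az,Az\rb=\tfrac12\|z(\tau)\|^2+a[Az]^2+\mu[A^{1/2}Pz]^2\geq a[T_ag]^2.
\]
Thus $[T_ag]\leq[g]/a$ and $0\leq\lb T_ag,g\rb\leq[g]^2/a$. The upper bounds in \eqref{est:TS} and the last assertion follow. The lower bound holds because $S_{ba}$ is the inverse of $S_{ab}$.
\end{proof}

Let $y_a=T_aPu$. Then $Y=\mu y_1$ and $y_a=S_{a1}y_1$. We set
\[
\sfD=[y_1]=\frac{\sfX^{1/2}}{\mu},\qquad \eps=\beta(\sfD+\sfH),
\]
so that $c\sfD\leq[y_a]\leq C\sfD$ and \eqref{cond:exc} reads $\sfD>C_0\beta\sfH$. In the next lemma, $O(\eps)$ stands for a function whose norm $[\,\cdot\,]$ is at most $C\eps$.

\begin{Lem}\label{lem:rep}
For all $a,b\in\sA$, one has $[w_a]+[d_{ab}]\leq C(\sfD+\sfH)$ and
\begin{align}
Pw_a&=-(a-\nu)y_a+O(\eps),\label{eq:rep:w}\\
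Pd_{ab}&=-S_{b\nu}y_a+O(\eps)=S_{ba}P\hv_a+O(\eps),\label{eq:rep:d}\\
[P\hv_a-P\hv_b]&\leq C|a-b|(\sfD+\eps).\label{est:Lip}
\end{align}
Moreover, $\sfJ\in C^1(\sA)$ and $\sfJ'(a)=\lb Pw_a,P\hv_a\rb$.
\end{Lem}

\begin{proof}
By \eqref{est:TS} and \eqref{est:h}, we have $[T_au]\leq[y_a]+[Qu]\leq C(\sfD+\sfH)$ and $[h_a]\leq\sfH$. The integral forms of \eqref{eq:w} and \eqref{eq:d} are
\begin{align*}
w_a&=h_a-(a-\nu)T_au-R_aDB(u+\tfrac12w_a)w_a,\\
d_{ab}&=-T_au-T_aw_b-R_aDB(\tfrac12(v_a+v_b))d_{ab}.
\end{align*}
Applying \eqref{est:absorb} to each in turn gives the bounds on $[w_a]$ and $[d_{ab}]$, the formula \eqref{eq:rep:w}, and
\[
Pd_{ab}=-y_a-T_aPw_b+O(\eps)=-y_a+(b-\nu)T_ay_b+O(\eps).
\]
Since $T_ay_b=T_by_a$, this is the first equality in \eqref{eq:rep:d}. The second follows from the case $b=a$ of the first and from $S_{b\nu}=S_{ba}S_{a\nu}$.

For $a\neq b$, let $e=(\hv_a-\hv_b)/(a-b)$. Subtracting two copies of \eqref{eq:sens} yields
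\[
e=-T_a(\hv_b+d_{ab})-R_aDB(d_{ab})\hv_b-R_aDB(v_a)e.
\]
By \eqref{est:coupling}, \eqref{est:absorb} and \eqref{est:N}, we obtain $[Pe]\leq[P\hv_b]+[Pd_{ab}]+C\eps\leq C(\sfD+\eps)$, which is \eqref{est:Lip}. In the same way, the identity
\[
d_{ab}-\hv_a=(a-b)\left(T_ad_{ab}+\tfrac12R_aDB(d_{ab})d_{ab}\right)-R_aDB(v_a)(d_{ab}-\hv_a)
\]
gives $[d_{ab}-\hv_a]\leq C|a-b|(\sfD+\sfH)$. Hence $a\mapsto Pw_a$ is continuously differentiable with values in $L^2(0,\tau;H)$, and the last assertion follows.
\end{proof}

\subsection{Relation between Observed Excitation and Observability Gramian}
Under the excitation condition, $\sfX$ controls both the Gramian and the increments of $\sfJ'$.

\begin{Prop}\label{prop:secant}
Suppose that \eqref{cond:exc} holds and that $C_0$ is large. Then, for all $a,b\in\sA$,
\begin{align}\label{est:G}
c\sfD^2\leq\sfG(a)\leq C\sfD^2,\qquad [Pd_{ab}]\leq C\sfD.
\end{align}
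If, in addition, $a\neq b$ and $\sfJ(b)\leq\sfJ(\nu)$, then the number
\[
\kappa(a,b)=\frac{\sfJ'(a)-\sfJ'(b)}{(a-b)\sfG(a)}
\]
is within distance $\delta:=\frac1{4(1+\rho)}$ of the interval with endpoints $1$ and $a/b$. In particular, $3\delta\leq\kappa(a,b)\leq2+\rho$.
\end{Prop}

\begin{proof}
By \eqref{cond:exc} and \eqref{eq:beta}, we have $\sfD>0$ and $\eps\leq2\sfD/C_0$. Thus \eqref{est:G} follows from \eqref{eq:rep:d} and \eqref{est:TS}. Next, write
\[
\frac{\sfJ'(a)-\sfJ'(b)}{a-b}=\lb Pd_{ab},P\hv_a\rb+\frac{\lb Pw_b,P\hv_a-P\hv_b\rb}{a-b}.
\]
By \eqref{eq:rep:d}, the first term differs from $\lb S_{ba}P\hv_a,P\hv_a\rb$ by at most $C\eps\sfD$. The hypothesis on $b$ and \eqref{eq:rep:w} give $[Pw_b]\leq[Pw_\nu]\leq C\eps$. By \eqref{est:Lip}, the second term is therefore at most $C\eps\sfD$ in absolute value. After division by $\sfG(a)=[P\hv_a]^2$, these two errors amount to at most $C/C_0\leq\delta$. Lemma \ref{lem:passive} completes the proof.
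\end{proof}

\subsection{Residual Estimates}\label{sect:residual}
We now estimate $\sfJ(\nu)$ and $\sfJ'(\nu)$, for which no excitation is needed. In this subsection, the subscript $\nu$ is omitted from $w$, $h$, $\hv$, $L$, $R$ and $T$.

Split $\hv=\sigma+\zeta$, where $\sigma$ is the sensitivity of the filter that is started from the exact state $u(0)$. Then
\begin{align}
\bdy_tw+Lw+DB(u)w&=-B(w,w),&w(0)&=w_0,\label{eq:w:true}\\
\bdy_t\sigma+L\sigma+DB(u)\sigma&=-Au,&\sigma(0)&=0,\label{eq:sigma}\\
\bdy_t\zeta+L\zeta+DB(u)\zeta&=-Aw-DB(\hv)w,&\zeta(0)&=0,\label{eq:zeta}
\end{align}
and
\begin{align}\label{eq:split}
\sfJ'(\nu)=\lb w,P\sigma\rb+\lb Pw,P\zeta\rb.
\end{align}
Given $g\in L^2(0,\tau;H)$, let $\psi$ solve the adjoint problem
\begin{align}\label{eq:adjoint}
-\bdy_t\psi+L\psi+DB(u)^*\psi=Pg,\qquad\psi(\tau)=0.
\end{align}
Since $|DB(u)^*\psi|\leq2M\|\psi\|$, this linear problem has a unique solution in the class of Theorem \ref{thm:wp}. Integrating $\frac{d}{dt}(w,\psi)$ and $\frac{d}{dt}(\zeta,\psi)$ over $[0,\tau]$, we obtain
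\begin{align}
\lb w,Pg\rb&=(w_0,Q\psi(0))-\int_0^\tau\fb(w,w,\psi)\,dt,\label{eq:dual:w}\\
\lb\zeta,Pg\rb&=-\lb w,A\psi\rb-\lb w,DB(\sigma)^*\psi\rb-\int_0^\tau(DB(\zeta)w,\psi)\,dt.\label{eq:dual:zeta}
\end{align}

\begin{Lem}\label{lem:transient}
One has $[w]+[\zeta]\leq C\eta_0N^{-2}$ and
\begin{align}\label{est:transient}
[Pw]+[P\zeta]\lesssim\frac{\eta_0}{N\Lambda}.
\end{align}
\end{Lem}

\begin{proof}
We have $w=h-RDB(u+\frac12w)w$ and $\zeta=-Tw-RDB(\hv)w-RDB(u)\zeta$. Lemma \ref{lem:R}, \eqref{est:h} and \eqref{est:TS} imply
\begin{align}\label{est:w:p}
[w]_p\leq2\eta_0N^{-1-2/p},\qquad [Pw]_p\leq C\beta\eta_0N^{-1-2/p},
\end{align}
as well as $[\zeta]\leq C[w]$ and $[P\zeta]\leq[Pw]+C\beta[w]$. If $\mu\geq N^2$, then $\beta\leq2MN/\Lambda$ and the lemma follows.

Suppose then that $\mu\leq N^2$, so that $\Lambda\asymp N^2$. Lemma \ref{lem:w:apriori} gives $[A^{1/2}w]\leq\eta_0/N$. By \eqref{est:DB} and Lemma \ref{lem:d:apriori}, the right-hand side of \eqref{eq:zeta} is bounded in the norm $\|\cdot\|_{-1}$ by $\|w\|+2|\hv|_4|w|_4\lesssim\|w\|$. Testing \eqref{eq:zeta} with $\zeta$ and using \eqref{est:coercive}, we get $[A^{1/2}\zeta]\lesssim\eta_0/N$. By Ladyzhenskaya's inequality,
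\begin{align}\label{est:L4}
\int_0^\tau\left(|w|_4^2+|\zeta|_4^2\right)dt\lesssim\eta_0^2N^{-3}\lesssim\eta_0N^{-3}.
\end{align}

Let $[g]\leq1$. We test \eqref{eq:adjoint} with $A\psi$ and observe that
\[
|(DB(u)^*\psi,A\psi)|\leq2M\|\psi\||A\psi|\leq\frac{2M}{K}(L\psi,A\psi).
\]
This gives $\{\psi\}_1+[A\psi]\leq C$. The high modes of $\psi$ do not see $g$ directly:
\begin{align}\label{eq:Qpsi}
-\bdy_tQ\psi+\nu AQ\psi=-QDB(u)^*\psi,\qquad Q\psi(\tau)=0.
\end{align}
By \eqref{est:product}, $[A^{1/2}DB(u)^*\psi]\leq CU_2[A\psi]\lesssim1$. Testing \eqref{eq:Qpsi} with $A^2Q\psi$, mode by mode, we deduce that $\{Q\psi\}_2+[A^{3/2}Q\psi]\lesssim1$. In particular,
\[
|Q\psi(0)|\lesssim N^{-2},\qquad [AQ\psi]\lesssim N^{-1}.
\]
Since $|\fb(w,w,\psi)|\leq|w|_4^2\|\psi\|$, it now follows from \eqref{eq:dual:w} and \eqref{est:L4} that $|\lb w,Pg\rb|\lesssim\eta_0N^{-3}$. Hence $[Pw]\lesssim\eta_0N^{-3}$, and therefore also
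\[
[A^{-1/2}w]\leq[Pw]+N^{-1}[w]\lesssim\eta_0N^{-3}.
\]
Finally, by \eqref{est:product} and \eqref{est:DB}, the three terms in \eqref{eq:dual:zeta} are bounded, respectively, by
\[
[Pw][A\psi]+[w][AQ\psi],\qquad C[A^{-1/2}w]\{\sigma\}_{3/2}[A\psi],\qquad 2\{\psi\}_1\int_0^\tau|\zeta|_4|w|_4\,dt.
\]
Lemma \ref{lem:sigma} gives $\{\sigma\}_{3/2}\lesssim1$, so each of these is $\lesssim\eta_0N^{-3}$. Thus $[P\zeta]\lesssim\eta_0N^{-3}$.
\end{proof}

\begin{Lem}\label{lem:gradient}
One has
\begin{align}\label{est:gradient}
\mu^2|\lb Pw,P\zeta\rb|\lesssim\frac{\eta_0K^4}{N^6},\qquad \mu^2|\sfJ'(\nu)|\lesssim\frac{\eta_0K^2}{N^4}.
\end{align}
If $U_5<\infty$, then, with a constant that also depends on $U_5$,
\begin{align}\label{est:gradient:smooth}
\mu^2|\sfJ'(\nu)|\lesssim\eta_0\left(\frac1{N^4}+\frac{K^4}{N^6}\right).
\end{align}
\end{Lem}

\begin{proof}
The first bound follows from \eqref{est:transient} and \eqref{eq:beta}. In view of \eqref{eq:split} and $K\leq N$, it remains to estimate $\lb w,P\sigma\rb$.

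Suppose first that $\mu\geq N^2$, so that $K=N$. We have $[PRAu]_\infty\leq U_2/\mu$ and $[RAu]_\infty\leq U_2/K^2$. Applying \eqref{est:absorb} to \eqref{eq:sigma} gives $[P\sigma]_\infty\lesssim1/\mu$. By \eqref{est:w:p} with $p=1$,
\[
\mu^2|\lb w,P\sigma\rb|\leq\mu^2[Pw]_1[P\sigma]_\infty\lesssim\eta_0N^{-2}.
\]
This suffices for both \eqref{est:gradient} and \eqref{est:gradient:smooth}.

Now suppose that $\mu\leq N^2$, so that $\mu=K^2$. Let $\psi$ solve \eqref{eq:adjoint} with $g=\sigma$. From \eqref{eq:Qpsi} and \eqref{est:product},
\[
|Q\psi(0)|\leq N^{-2}\{QDB(u)^*\psi\}_0\leq N^{-3}\{DB(u)^*\psi\}_1\lesssim N^{-3}\{\psi\}_2.
\]
We insert this in \eqref{eq:dual:w}, together with $|\fb(w,w,\psi)|\leq|w|^2|\nabla\psi|_\infty$ and $[w]^2\lesssim\eta_0N^{-4}$. By interpolation and Agmon's inequality,
\[
|\lb w,P\sigma\rb|\lesssim\frac{\eta_0}{N^4}\left(\{\psi\}_2+\sup_t|\nabla\psi|_\infty\right)\lesssim\frac{\eta_0}{N^4}\{\psi\}_1^{1/2}\{\psi\}_3^{1/2}.
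\]
By Lemma \ref{lem:sigma}, $\{\psi\}_1^{1/2}\{\psi\}_3^{1/2}$ is $\lesssim K^{-2}$ in general, and $\lesssim K^{-4}$ if $U_5<\infty$. Multiplying by $\mu^2=K^4$ completes the proof.
\end{proof}

\subsection{Main Theorem}
The standing assumptions are those of Section \ref{sect:prelim}, and $\sfX$, $\sfH$, $K$, $M$ are defined in \eqref{def:XH} and \eqref{def:KM}.

\begin{Thm}\label{thm:main}
There exists $C_0$, depending only on $\rho$, such that the following dichotomy holds whenever $\min\{\mu^{1/2},N\}\geq C_0M$ and $\tau>0$.

If $\sfX>C_0^2M^2K^2\sfH^2$, then:
\begin{enumerate}
\item[(a)] $\sC_\tau$ consists of a single point $\hnu_*$, the global minimizer of $\sfJ$, and $c\sfX\leq\mu^2\sfG\leq C\sfX$ on $\sA$.
\item[(b)] With constants that depend only on $\rho$ and $M$,
\begin{align}\label{est:main}
|\hnu_*-\nu|\lesssim\frac{\eta_0K^2}{N^4\sfX},\qquad
(\hnu_*-\nu)^2\sfG(\hnu_*)+\sfJ(\hnu_*)\lesssim\frac{\eta_0^2}{N^2(\mu+N^2)^2}.
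\end{align}
If $U_5<\infty$, then, with a constant that also depends on $U_5$,
\begin{align}\label{est:main:smooth}
|\hnu_*-\nu|\lesssim\frac{\eta_0}{\sfX}\left(\frac1{N^4}+\frac{K^4}{N^6}\right).
\end{align}
\item[(c)] For every $\hnu_0\in\sA$, the iterates \eqref{def:GN} satisfy
\begin{align}\label{est:GN}
|\hnu_n-\hnu_*|\leq2(1+\rho)\left(1-\frac1{2(1+\rho)}\right)^n|\hnu_0-\hnu_*|.
\end{align}
\end{enumerate}

Otherwise, for every $\hnu\in\sA$,
\begin{align}\label{est:insensitive}
\int_0^\tau|\bdy_{\hnu}v|^2\,dt\leq C\sfH^2\leq C\,\frac{U_2^2\tau+\eta_0^2}{N^4},\qquad \sfG(\hnu)\leq C\,\frac{M^2K^2}{\mu^2}\sfH^2.
\end{align}
\end{Thm}

For a nonzero flow, the second alternative is excluded once the resolution is high enough.

\begin{Cor}\label{cor:main}
Let $\tau_0>0$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $f\neq0$ is time-independent and $\tau\geq\tau_0$;
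\item[(ii)] $u$ does not vanish identically on $[0,\tau_0]$ and $\tau=\tau_0$.
\end{enumerate}
Then there exist $N_0,c_1>0$ such that, for all $N\geq N_0$ and $\mu\geq C_0^2M^2$, the conclusions {\rm(a)--(c)} of Theorem \ref{thm:main} hold and $\sfX\geq c_1\tau$. In particular, \eqref{est:intro} holds, and so does \eqref{est:intro:smooth} if $U_5<\infty$. The constants $N_0,c_1$ depend only on $\rho$, $M$, $f$, $\tau_0$ and, in case {\rm(ii)}, on $u$.
\end{Cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $C_0$ so large that the preceding results hold. If \eqref{cond:exc} fails, then $\sfD\leq C_0\beta\sfH\leq\sfH$. Lemma \ref{lem:rep} then gives $[\hv_a]\leq C\sfH$ and $[P\hv_a]\leq C(\sfD+\eps)\leq C\beta\sfH$, which is \eqref{est:insensitive}. From now on, assume \eqref{cond:exc}.

(a) The bounds on $\sfG$ are \eqref{est:G}. Let $\hnu_*$ be a global minimizer of $\sfJ$ on $\sA$. Then $\hnu_*\in\sC_\tau$, and Proposition \ref{prop:secant} applies with $b=\hnu_*$. For $a\neq\hnu_*$, we obtain
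\[
\sfJ'(a)(a-\hnu_*)=\sfJ'(\hnu_*)(a-\hnu_*)+\kappa(a,\hnu_*)\sfG(a)(a-\hnu_*)^2>0.
\]
Hence $a\notin\sC_\tau$.

(b) Proposition \ref{prop:secant} also applies with $b=\nu$, and yields
\begin{align}\label{est:two:sided}
c\sfD^2(\hnu_*-\nu)^2\leq(\sfJ'(\hnu_*)-\sfJ'(\nu))(\hnu_*-\nu),\qquad |\sfJ'(\hnu_*)-\sfJ'(\nu)|\leq C\sfD^2|\hnu_*-\nu|.
\end{align}
Since $\sfJ'(\hnu_*)(\hnu_*-\nu)\leq0$, it follows that
\[
|\hnu_*-\nu|\leq\frac{C|\sfJ'(\nu)|}{\sfD^2}=\frac{C\mu^2|\sfJ'(\nu)|}{\sfX}.
\]
Lemma \ref{lem:gradient} now gives the first bound in \eqref{est:main}, as well as \eqref{est:main:smooth}. We also have $|\sfJ'(\nu)|\leq C[Pw_\nu]\sfD$ and $\sfJ(\hnu_*)\leq\frac12[Pw_\nu]^2$. Thus $(\hnu_*-\nu)^2\sfG(\hnu_*)+\sfJ(\hnu_*)\leq C[Pw_\nu]^2$, and Lemma \ref{lem:transient} gives the second bound in \eqref{est:main}.

(c) Let $x_n=\hnu_n-\hnu_*$. Because $\hnu_*\in\sC_\tau$, we have $\hnu_*=\Pi_\sA(\hnu_*-\sfJ'(\hnu_*)/\sfG(\hnu_n))$. In particular, $x_n=0$ implies $x_{n+1}=0$. If $x_n\neq0$, then, as $\Pi_\sA$ is nondecreasing and $1$-Lipschitz,
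\[
\frac{x_{n+1}}{x_n}=\lambda_n\left(1-\kappa(\hnu_n,\hnu_*)\right)\quad\text{for some }\lambda_n\in[0,1].
\]
By Proposition \ref{prop:secant}, this ratio belongs to $[-\delta,\frac{\rho}{1+\rho}+\delta]$ if $x_n<0$, and to $[-\rho-\delta,\delta]$ if $x_n>0$. A step from the right may thus overshoot, and we compensate with an asymmetric distance. Let $\Omega=2(1+\rho)$, and put $\ell(x)=|x|$ for $x\leq0$ and $\ell(x)=\Omega x$ for $x>0$. Considering the four possible pairs of signs of $x_n$ and $x_{n+1}$, we find
\[
\frac{\ell(x_{n+1})}{\ell(x_n)}\leq\max\left\{\frac{\rho}{1+\rho}+\delta,\ \Omega\delta,\ \frac{\rho+\delta}{\Omega},\ \delta\right\}\leq1-\frac1{2(1+\rho)}.
\]
Since $|x|\leq\ell(x)\leq\Omega|x|$, this proves \eqref{est:GN}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In this proof, implicit constants have the dependence stated in the corollary. We claim that
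\begin{align}\label{est:nontrivial}
\int_0^{\tau/2}\|u\|^2\,dt\gtrsim\tau\quad\text{in case (i)}.
\end{align}
Choose a trigonometric polynomial $\varphi\in H$ with $(f,\varphi)=1$, and let $\chi_1(t)=\sin^2(2\pi t/\tau)$. Testing \eqref{eq:nse} with $\chi_1\varphi$ over $[0,\tau/2]$ gives
\[
\frac\tau4=\int_0^{\tau/2}\left(-\chi_1'(u,\varphi)+\nu\chi_1(u,A\varphi)-\chi_1\fb(u,\varphi,u)\right)dt\lesssim\int_0^{\tau/2}|u|\,dt.
\]
The Cauchy--Schwarz and Poincar\'e inequalities yield \eqref{est:nontrivial}.

Now let $\chi(t)=1-t/\tau$. In both cases, $\int_0^\tau\chi\|u\|^2\,dt\gtrsim\tau$. Since $\|Qu\|\leq U_2/N$, the same bound holds with $Pu$ in place of $u$ when $N$ is large. On the other hand, $|\bdy_tu|\lesssim1$ by \eqref{eq:nse}, and $\mu\geq1$. Testing \eqref{def:Y} with $\chi u/\mu$ and integrating by parts in time, we get
\[
\tau\lesssim\int_0^\tau\chi\|Pu\|^2\,dt=\frac1\mu\left\lb Y,\ \frac u\tau-\chi\bdy_tu+\chi Au+\mu\chi u\right\rb\lesssim\sfX^{1/2}\tau^{1/2}.
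\]
Thus $\sfX\geq c_1\tau$. Lastly, $K^2\sfH^2\leq N^{-2}(U_2^2+\eta_0^2/\tau_0)\tau$. Therefore \eqref{cond:det} and \eqref{cond:exc} hold for $N\geq N_0$, provided that $N_0$ is large.
\end{proof}

\begin{Rmk}
By (a), condition \eqref{cond:exc} asks that $\mu\sfG$ exceed a multiple of $K^2\sfH^2/\mu$. For $\tau\geq1$ and a given nonzero flow, this is smaller than the threshold $\omega_*\tau\asymp\tau/\mu$ of \cite{MSW} by a factor $O(K^2N^{-4})=O(N^{-2})$. By \eqref{def:XH}, it can be checked from the data and a priori bounds on $U_2$ and $\eta_0$, without solving \eqref{eq:nudge}. Some such condition is necessary: for the unobserved Kolmogorov flows of \cite[Section 4.2]{MSW}, one has $\sfX=0$ and $\sfJ\equiv0$.
\end{Rmk}

\begin{Rmk}
Like $\mu_*$ in \cite{MSW}, the lower bound $C_0^2M^2$ on $\mu$ is independent of $N$ and $\tau$. It involves different norms of $u$ and depends on $\rho$, and we do not claim that it is smaller than $\mu_*$. We have not computed a numerical value for $C_0$.
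\end{Rmk}

\section{On the Sharpness of the Error Estimates}\label{sect:sharp}

We first compare our estimates with \eqref{est:MSW} in terms of $\sfW$ itself. We then prove matching lower bounds.

\subsection{The threshold for the work functional}
With $\unu=1$, the hypotheses in the proof of \cite[Theorem 3.11]{MSW} imply \eqref{cond:MSW} below. The threshold defined in that proof satisfies $\omega_*\geq64\gamma^2U_2^2/\mu$, where $\gamma\geq8(2+\rho)$. Its authors note that these constants were not optimized, and they leave open whether the threshold is met.

\begin{Prop}\label{prop:W}
Let $a\in\sA$, and suppose that
\begin{align}\label{cond:MSW}
18c_L^2\max\left\{U_1^2,\{v_a\}_1^2\right\}\leq\mu\leq N^2.
\end{align}
Then
\begin{align}\label{est:W}
0\leq\sfW(a)\leq(4+8\rho^2)\frac{U_2^2\tau}{\mu}+\frac{4\eta_0^2}{N^2}.
\end{align}
Consequently, if $\omega_*\geq4096(2+\rho)^2U_2^2/\mu$ and $\sfW(a)\geq\omega_*\tau$, then $\omega_*\tau\leq\sfW(a)\leq5\eta_0^2/N^2$.
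\end{Prop}

\begin{proof}
Let $\mathcal{E}(z)=\lb L_az,z\rb$ and $m=U_2(\tau/\mu)^{1/2}$. Since $L_a\geq\mu$, we have $|\lb Au,z\rb|\leq m\mathcal{E}(z)^{1/2}$. For $\phi=u$ or $\phi=v_a$, we also have $|\fb(z,\phi,z)|\leq c_L\|\phi\||z|\|z\|\leq\frac14(L_az,z)$. Testing \eqref{eq:w} with $w_a$ gives
\[
\tfrac34\mathcal{E}(w_a)\leq\tfrac12|w_0|^2+\rho m\mathcal{E}(w_a)^{1/2},\qquad\text{so}\qquad \mathcal{E}(w_a)\leq|w_0|^2+2\rho^2m^2.
\]
Testing \eqref{eq:sens} with $\hv_a$, as in \cite[Proposition 3.3]{MSW}, gives
\[
\tfrac12\mathcal{E}(\hv_a)\leq\sfW(a)=-\lb Au+Aw_a,\hv_a\rb\leq\left(m+\mathcal{E}(w_a)^{1/2}\right)\mathcal{E}(\hv_a)^{1/2}.
\]
Hence $0\leq\sfW(a)\leq4m^2+4\mathcal{E}(w_a)$, which implies \eqref{est:W}. Under the additional hypotheses, the first term on the right of \eqref{est:W} is at most $\sfW(a)/512$.
\end{proof}

Thus, for a given nonzero flow and given $\mu$ and $\eta_0$, the first alternative of \cite{MSW} does not occur once $N^2\tau$ is large. When it does occur, $(a-\nu)^2\sfW(a)\leq5\rho^2\eta_0^2/N^2$ holds whether or not $a$ is critical. On the other hand, in the setting of Corollary \ref{cor:main}, and when \eqref{cond:MSW} holds at $\hnu_*$, combining \eqref{est:intro} with \eqref{est:W} gives
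\[
(\hnu_*-\nu)^2\sfW(\hnu_*)=O\left(\frac{\eta_0^2\mu}{N^8\tau}\right)=O\left(\frac{\eta_0^2}{N^6\tau}\right).
\]
This improves the first estimate in \eqref{est:MSW} by a factor $N^{-4}\tau^{-1}$, with no hypothesis on $\sfW$.

\subsection{Kolmogorov flows}
Let $\alpha>0$. The shear flow
\begin{align}\label{def:kol}
u=\alpha\sin(x_2)e_1
\end{align}
satisfies $Au=u$ and $B(u,u)=0$. It is therefore a steady solution of \eqref{eq:nse} with $f=\nu u$. In this subsection, implicit constants, including those in $O(\cdot)$, depend only on $\rho$, $\nu$, $\alpha$ and $\eta_0$.

\begin{Thm}\label{thm:sharp}
Let $1<\nu<1+\rho$ and $\eta_0>0$, and let $u$ be given by \eqref{def:kol}. There exists $K_1=K_1(\rho,\nu,\alpha,\eta_0)$ such that, whenever $\min\{\mu^{1/2},N\}\geq K_1$ and $\tau\geq1$,
\[
\sup_{w_0}|\hnu_*-\nu|\asymp\frac1\tau\left(\frac1{N^4}+\frac{\min\{\mu,N^2\}^2}{N^6}\right),\qquad
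\sup_{w_0}\sfJ(\hnu_*)\asymp\frac1{N^2(\mu+N^2)^2}.
\]
The suprema are over all $w_0\in V$ with $P_Nw_0=0$ and $\|w_0\|\leq\eta_0$.
\end{Thm}

\begin{proof}
For $K_1$ large, Corollary \ref{cor:main} shows that $\hnu_*$ is well defined and gives the upper bounds. In particular, $\hnu_*$ lies in the interior of $\sA$, and so $\sfJ'(\hnu_*)=0$. From \eqref{def:Y} we have $\sfX\leq[APu]^2\lesssim\tau$. Hence \eqref{est:two:sided} implies
\begin{align}\label{est:lower}
|\hnu_*-\nu|\gtrsim\frac{\mu^2|\sfJ'(\nu)|}{\tau}.
\end{align}
We use the notation of Section \ref{sect:residual}. We will construct two initial errors, one for each term of \eqref{eq:split}.

\smallskip
\emph{Step 1: the first term of \eqref{eq:split}.} We have $DB(u)u=0$. Also $DB(u)^*u=0$, because $(DB(u)z,u)=-\fb(u,u,z)=0$ for all $z$. Let $\lambda=\nu+\mu$. The solutions of \eqref{eq:sigma}, and of \eqref{eq:adjoint} with $g=\sigma$, are therefore
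\[
\sigma=-s(t)u,\quad s(t)=\frac{1-e^{-\lambda t}}{\lambda},\qquad
\psi=-\tilde s(t)u,\quad \tilde s(t)=\int_t^\tau e^{-\lambda(t'-t)}s(t')\,dt'.
\]
Clearly $0\leq s(t)\leq t$ and $0\leq\tilde s\leq\mu^{-2}$. Restricting the integral to $1\leq\lambda(t'-t)\leq2$ shows that $\tilde s\gtrsim\mu^{-2}$ on $[0,1/2]$. By Lemma \ref{lem:transient} and \eqref{est:coupling},
\[
[w-h]\leq[Pw]+[QRDB(u+\tfrac12w)w]\lesssim N^{-5/2}.
\]
Moreover, $|\fb(w,w,u)-\fb(h,h,u)|\leq\alpha|w-h|(|w|+|h|)$ and $Q\psi=0$. Thus \eqref{eq:dual:w} gives, for every admissible $w_0$,
\begin{align}\label{eq:first}
\mu^2\lb w,P\sigma\rb=\mu^2\int_0^\tau\tilde s\,\fb(h,h,u)\,dt+O(N^{-9/2}).
\end{align}

For $k\in\mathbb{Z}^2$ with $k_1>0$, let $\phi_k=|k|^{-1}(-k_2,k_1)\cos(k\cdot x)$, so that $B(\phi_k,\phi_k)=0$. If $l=k+e_2$, then direct integration gives
\begin{align}\label{eq:triad}
\fb(\phi_k,u,\phi_l)=-\frac{\alpha\pi^2k_1l_2}{|k||l|},\quad
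\fb(\phi_l,u,\phi_k)=-\frac{\alpha\pi^2k_1k_2}{|k||l|},\quad
\fb(u,\phi_l,\phi_k)=-\frac{\alpha\pi^2k_1(k\cdot l)}{|k||l|}.
\end{align}

\smallskip
\emph{Step 2: two hidden modes that force the shear.} Let $k=(\lceil N\rceil,\lceil N\rceil)$, $l=k+e_2$ and $w_0=\gamma(\phi_k+\phi_l)$, where $\gamma\asymp N^{-1}$ is chosen so that $\|w_0\|=\eta_0$. By \eqref{eq:triad},
\[
\fb(h,h,u)=-\fb(h,u,h)=\gamma^2\alpha\pi^2\frac{k_1(k_2+l_2)}{|k||l|}e^{-\nu(|k|^2+|l|^2)t}.
\]
This is positive, and its integral over $[0,1/2]$ is $\gtrsim N^{-4}$. For $N$ large, \eqref{eq:first} yields $\mu^2\lb w,P\sigma\rb\gtrsim N^{-4}$. By \eqref{est:gradient}, $\mu^2|\lb Pw,P\zeta\rb|\lesssim\mu^2N^{-6}$. Hence there is $c_2\in(0,1)$, independent of $\mu$, $N$ and $\tau$, such that for this $w_0$
\begin{align}\label{est:case1}
\mu^2\sfJ'(\nu)\gtrsim N^{-4}\gtrsim N^{-4}+K^4N^{-6}\qquad\text{if }\mu\leq c_2N.
\end{align}

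\smallskip
\emph{Step 3: one hidden mode next to the observed ones.} Let $k_1=\lceil N/2\rceil$, let $k_2\geq0$ be the largest integer for which $|k|\leq N$, and let $l=k+e_2$. Then $N-1<|k|\leq N<|l|\leq N+1$. Take $w_0=\gamma\phi_l$, where again $\gamma\asymp N^{-1}$ and $\|w_0\|=\eta_0$.

The field $DB(u)w_0$ has norm $\lesssim1$, and its wavevectors are among $\pm k$ and $\pm(l+e_2)$. Thus $\xi=PDB(u)w_0$ satisfies $A\xi=|k|^2\xi$. By \eqref{eq:triad},
\[
(\xi,\phi_k)=-\gamma\alpha\pi^2\frac{k_1(k\cdot l+k_2)}{|k||l|},
\]
so that $|\xi|\asymp1$. Define the first correction to $h_a=e^{-a|l|^2t}w_0$ by $z_a=-R_aDB(u)h_a$. Write $z=z_\nu$, and let a dot denote $\bdy_a$ at $a=\nu$. Then
\[
\dot h=-|l|^2th=-Th,\qquad \dot z=-Tz-RDB(u)\dot h.
\]
We have $[DB(u)h]+[DB(u)\dot h]\lesssim N^{-1}$, and all wavenumbers involved exceed $N-1$. Therefore $[z]+[\dot z]\lesssim N^{-3}$.

The observed part of $z_a$ is explicit:
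\[
Pz_a=-\theta_a(t)\xi,\qquad \theta_a(t)=\int_0^te^{-(a|k|^2+\mu)(t-t')-a|l|^2t'}\,dt'.
\]
Since $|l|>|k|$, we have $-\dot\theta\geq|k|^2t\,\theta_\nu\geq0$. For $N^{-2}\leq t\leq2N^{-2}$, restricting the integral to $t-t'\leq1/\Lambda$ shows that $\theta_\nu(t)\gtrsim1/\Lambda$. It follows that
\begin{align}\label{est:leading}
[Pz]\gtrsim(N\Lambda)^{-1},\qquad -\lb Pz,P\dot z\rb\gtrsim(N\Lambda)^{-2}.
\end{align}

We next show that $Pz$ and $P\dot z$ are the leading parts of $Pw$ and $P\zeta$. Let $\tilde w=w-h$ and $\tilde\zeta=\zeta-\dot h$. Using $B(h,h)=0$, $DB(h)\dot h=0$ and $DB(\sigma)h=-DB(u)(sh)$, we rewrite \eqref{eq:w:true} and \eqref{eq:zeta} as
\begin{align*}
\tilde w&=z-RDB(u+\tfrac12(w+h))\tilde w,\\
\tilde\zeta&=\dot z-T(\tilde w-z)-RDB(\dot h+\sigma)\tilde w+RDB(u)(sh)-RDB(u+w)\tilde\zeta.
\end{align*}
Here $\cN(h)+\cN(\dot h)+\cN(\sigma)\leq CM$ and $[sh]\leq[th]\lesssim N^{-4}$. Note also that $P\tilde w=Pw$ and $P\tilde\zeta=P\zeta$. Lemma \ref{lem:R}, applied to the first equation, gives $[\tilde w]\lesssim N^{-3}$ and $[Pw-Pz]\lesssim\beta N^{-3}$. Applied to the second, together with \eqref{est:TS}, it then gives $[P\zeta-P\dot z]\lesssim\beta N^{-3}$. By \eqref{eq:beta}, $\beta N^{-3}\lesssim K^{-1}(N\Lambda)^{-1}$. For $K_1$ large, we conclude from \eqref{est:leading} and \eqref{est:transient} that
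\begin{align}\label{est:second}
[Pw]\gtrsim(N\Lambda)^{-1},\qquad -\mu^2\lb Pw,P\zeta\rb\gtrsim\frac{\mu^2}{N^2\Lambda^2}\gtrsim\frac{K^4}{N^6}.
\end{align}
For the present $w_0$ we have $\fb(h,h,u)=0$, so \eqref{eq:first} gives $\mu^2\lb w,P\sigma\rb=O(N^{-9/2})$. If $\mu\geq c_2N$, then $K^4N^{-6}\geq c_2^2N^{-4}$. After enlarging $K_1$, we obtain
\begin{align}\label{est:case2}
-\mu^2\sfJ'(\nu)\gtrsim N^{-4}+K^4N^{-6}\qquad\text{if }\mu\geq c_2N.
\end{align}

\smallskip
\emph{Step 4: conclusion.} The lower bound on the viscosity error follows from \eqref{est:lower}, \eqref{est:case1} and \eqref{est:case2}. For the loss, take $w_0$ as in Step 3, with no restriction on $\mu$ other than $K\geq K_1$. By \eqref{est:G}, \eqref{est:intro} and \eqref{eq:beta},
\[
[Pw_{\hnu_*}-Pw]\leq C\sfD|\hnu_*-\nu|\lesssim\frac{\tau^{1/2}}{\mu}\cdot\frac{K^2}{N^4\tau}\lesssim\frac1{N^2\Lambda}.
\]
Together with \eqref{est:second}, this gives $[Pw_{\hnu_*}]\gtrsim(N\Lambda)^{-1}$ for $N$ large, as required.
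\end{proof}

\begin{Rmk}
Theorem \ref{thm:sharp} shows that the first bound in \eqref{est:intro}, which assumes only $U_2<\infty$, is sharp when $\mu$ is large and fixed, and when $\mu\gtrsim N^2$. We do not know whether it is sharp at intermediate gains for flows that are only bounded in $H^2$. For the flow \eqref{def:kol}, the worst-case error grows like $\mu^2$ in the range $N\leq\mu\leq N^2$. Strong nudging can therefore degrade the estimate of the viscosity even when the observations are exact.
\end{Rmk}

\appendix

\section{a priori estimates}

The estimates below use \eqref{cond:det}, the evolution equations, and the results of Section \ref{sect:prelim}. They do not use any of the estimates of Section \ref{sect:error}.

\subsection{a priori estimates for the state error}

\begin{Lem}\label{lem:w:apriori}
For $a\in\sA$, one has $K\{w_a\}_0+\{w_a\}_1+\cN(w_a)\leq CM$. Moreover, $[A^{1/2}w_\nu]\leq\eta_0/N$.
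\end{Lem}

\begin{proof}
Write $w=w_a$. Testing \eqref{eq:w} with $w$ and using \eqref{est:coercive}, we get
\[
\frac{d}{dt}|w|^2+(L_aw,w)\leq2|a-\nu|U_2|w|.
\]
For $a=\nu$, integration in time gives the last assertion. In general, Young's and Gr\"onwall's inequalities give
\[
|w|^2\leq\frac{\eta_0^2}{N^2}+\frac{4\rho^2U_2^2}{K^4}\leq\frac{CM^2}{K^2}\leq C.
\]
Next, we test \eqref{eq:w} with $Aw$. By \eqref{eq:identities}, Agmon's inequality and $\|w\|^2\leq|w||Aw|$,
\[
\frac12\frac{d}{dt}\|w\|^2+(L_aw,Aw)=\fb(w,w,Au)-(a-\nu)(Au,Aw)\leq(C|w|+\rho)U_2|Aw|.
\]
Since $(L_aw,Aw)\geq\max\{|Aw|^2,K^2\|w\|^2\}$, we obtain $\frac{d}{dt}\|w\|^2+K^2\|w\|^2\leq CU_2^2$. Hence $\|w\|^2\leq\eta_0^2+CU_2^2/K^2\leq CM^2$. Lastly, $K|w|_4^2\leq c_LK|w|\|w\|\leq CM^2$, which bounds $\cN(w)$.
\end{proof}

\subsection{Lipschitz dependence on the viscosity}

\begin{Lem}\label{lem:d:apriori}
For $a,b\in\sA$, one has $\cN(d_{ab})\leq K^{1/2}\sup_t|d_{ab}|_4\leq CM$.
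\end{Lem}

\begin{proof}
Write $d=d_{ab}$ and $\phi=\frac12(v_a+v_b)$. Lemma \ref{lem:w:apriori} gives $\cN(\phi)\leq CM$. The quantity $m=K\{d\}_0+K^{1/2}\{d\}_{1/2}$ is finite by Theorem \ref{thm:wp}. From \eqref{est:DB} and \eqref{est:interp},
\[
\|DB(\phi)d\|_{-1}\leq2\cN(\phi)\left(|d|+K^{-1/2}|d|_4\right)\leq\frac{CM}{K}m.
\]
By \eqref{eq:d}, $d=-R_aAu-R_a(Aw_b+DB(\phi)d)$. We apply \eqref{est:smoothing} with $s=0$ to the first term and with $s=-1$ to the second. This gives
\[
m\leq\frac{CU_2}{K}+C\{w_b\}_1+\frac{CM}{K}m\leq CM+\frac{C}{C_0}m.
\]
Thus $m\leq CM$ for $C_0$ large, and \eqref{est:interp} completes the proof.
\end{proof}

\subsection{a priori estimates for the sensitivity and adjoint variables}

\begin{Lem}\label{lem:sigma}
Let $\sigma$ solve \eqref{eq:sigma}, and let $\psi$ solve \eqref{eq:adjoint} with $g=\sigma$. For $r\in\frac12\mathbb{Z}$,
\[
\{\sigma\}_r\lesssim K^{r-2}\quad(0\leq r\leq\tfrac32),\qquad \{\psi\}_r\lesssim K^{r-4}\quad(1\leq r\leq3).
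\]
If $U_5<\infty$, then $\{\psi\}_3\lesssim K^{-4}$, with a constant that also depends on $U_5$.
\end{Lem}

\begin{proof}
With $R=R_\nu$, we have
\[
\sigma=-RAu-RDB(u)\sigma,\qquad \psi=R^*P\sigma-R^*DB(u)^*\psi.
\]
By \eqref{est:smoothing}, $\{R^*DB(u)^*\psi\}_1\leq CMK^{-1}\{\psi\}_1$. Together with \eqref{est:absorb}, this gives, for $C_0$ large,
\begin{align}\label{est:base}
\{\sigma\}_0\leq2\{RAu\}_0,\qquad \{\psi\}_1\leq2\{R^*P\sigma\}_1.
\end{align}
Moreover, \eqref{est:product} and \eqref{est:smoothing} with $\gamma=3/2$ gain half a derivative:
\begin{align}\label{est:step}
\{\sigma\}_r\lesssim\{RAu\}_r+\{\sigma\}_{r-1/2},\qquad \{\psi\}_r\lesssim\{R^*P\sigma\}_r+\{\psi\}_{r-1/2}.
\end{align}
The first inequality holds for $\frac12\leq r\leq\frac32$, and for $\frac12\leq r\leq3$ if $U_5<\infty$. The second holds for $\frac32\leq r\leq3$.

By \eqref{est:smoothing}, $\{RAu\}_r\lesssim K^{r-2}$ for $0\leq r\leq\frac32$. Induction with \eqref{est:base} and \eqref{est:step} gives the bounds on $\sigma$. These imply $\{R^*P\sigma\}_1\leq CK^{-1}\{\sigma\}_0\lesssim K^{-3}$ and
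\[
\{R^*P\sigma\}_r\leq CK^{-1/2}\{\sigma\}_{r-3/2}\lesssim K^{r-4}\qquad(\tfrac32\leq r\leq3).
\]
A second induction gives the bounds on $\psi$.

If $U_5<\infty$, then $\{RAu\}_3\leq CK^{-2}U_5$, and the first induction gives $\{\sigma\}_3\lesssim K^{-2}$. Hence $\{R^*P\sigma\}_3\lesssim K^{-4}$, and the second gives $\{\psi\}_3\lesssim K^{-4}$.
\end{proof}

\end{document}
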